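# Minimal Healing Budgets for Distributed Eradication of SIR Epidemics on Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much healing is needed to eradicate a discrete-time SIR epidemic on symmetric time-varying networks at an exponential rate, with constants independent of the network size. A strategy of Zhang, Leung, Butler, and Paré does so by spending $\sum_{i,j}s_i\beta_{ij}$ above the baseline healing rate. The usual eigenvalue test asks for only $\sum_{i,j}\beta_{ij}\sqrt{s_is_j}$. We prove that the larger amount is minimal in the following sense. Consider a budget that is continuous in the susceptible proportions, scales linearly with the infection rates, applies to each connected component, and allows no more than that strategy spends on a single population or a single edge. Suppose it allows less in even one configuration. Then, for any seed size and a small enough baseline healing rate, every policy within the budget lets the seed infect nearly everyone on some sequence of networks, however many nodes there are. This includes policies that know the full state. We also construct static networks on which, for a small baseline rate, the cheapest allocation that passes the eigenvalue test at every step lets a small seed infect nearly everyone at half of the nodes.

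## I. Introduction

Treatment capacity is scarce during an outbreak, so an eradication strategy must be judged by its cost as well as its rate of convergence. In a susceptible-infected-recovered (SIR) epidemic, the cost can fall as susceptible individuals become fewer. Zhang, Leung, Butler, and Paré [1] exploit this with a distributed strategy in which each subpopulation heals in proportion to its own susceptible fraction, either known or estimated from testing data. They prove exponential convergence on symmetric time-varying networks, and the idea has been extended to competing viruses [2]. In this paper, we ask whether the same guarantee can be bought for less.

The resource allocation literature suggests that it can. The standard approach minimizes cost subject to an eigenvalue constraint [3]–[5]. For SIR-type models, a fixed intervention that meets the constraint initially continues to meet it, since susceptibility only decreases [6]. Closed-loop schemes recompute the intervention as the epidemic evolves [7], [8]. Applied to the model of [1], this approach replaces the arithmetic mean of the susceptible proportions on each edge by their geometric mean, which can be smaller by any factor. However, Talaei et al. [8] note that the constant in their decay bound under a per-step spectral constraint may grow with the horizon. Transient growth below the threshold is also known for non-normal linearized models [9].

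Lower bounds on curing budgets have been developed for stochastic infections on fixed graphs [10]–[12]. There, cured nodes can be reinfected, and the obstruction is combinatorial or informational. Our obstruction is different: the depletion of susceptibles, combined with any saving in the budget, can be used to amplify the infection repeatedly. We are not aware of an earlier lower bound on the cost of the strategy in [1].

### A. Paper Contributions

Our results concern symmetric networks, and budgets that apply separately to each connected component. We call a budget sufficient if it permits exponential eradication with size-independent constants for every positive baseline healing rate.

- Among budgets that allow no more than the strategy of [1] on a single population and a single edge, the sufficient ones are exactly those that allow at least as much as that strategy on every network. The lower bound holds for all policies, with any memory and full knowledge of the state; see Theorem 1 and Corollary 2.
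- Among budgets that assign each edge a mean of the susceptible proportions at its ends, the sufficient ones are exactly those whose mean is at least the arithmetic mean; see Corollary 1.
- For small baseline rates, the minimum-cost spectral strategy fails even on a static connected network. We determine the exponent of the seed size that it is guaranteed to contain; see Theorem 2.

### B. Paper Outline

Section II introduces the model and the problems. Section III presents the budgets that we compare. Section IV states the lower bound and its consequences, and Section V treats static networks. Section VI concludes. The two theorems are proved in the Appendix.

### C. Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\rho(\cdot)$ for the spectral radius. Logarithms are natural. When the time index is omitted, a superscript $+$ denotes the value one step later. The matrices of a unit self-loop and a unit edge are

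$$O=\begin{bmatrix}1\end{bmatrix},\qquad E=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

## II. Model and Problem Formulation

Let $s_i(k)$ and $x_i(k)$ be the susceptible and infected proportions at node $i\in[n]$. With sampling time $h>0$, the model of [1] is

$$s_i(k+1)=s_i(k)-hs_i(k)\sum_j\beta_{ij}(k)x_j(k),\tag{1a}$$

$$x_i(k+1)=\big(1-h\gamma_i(k)\big)x_i(k)+hs_i(k)\sum_j\beta_{ij}(k)x_j(k).\tag{1b}$$

We write $\gamma_i(k)=\epsilon+u_i(k)$, where $\epsilon$ is the baseline healing rate and $u_i(k)$ is the control. With $B=(\beta_{ij})$, $S=\operatorname{diag}(s)$, and $\Gamma=\operatorname{diag}(\gamma)$, equation (1b) reads

$$x^+=\hat Mx,\qquad \hat M=I-h\Gamma+hSB.$$

Self-loops represent transmission within a subpopulation.

**Assumption 1.** A constant $\bar\beta$ with $0<h\bar\beta\le1/4$ is fixed, and $0<h\epsilon\le1/4$. Every $B(k)$ is symmetric and nonnegative, with row sums at most $\bar\beta$. The controls satisfy $u_i(k)\ge0$ and $h\gamma_i(k)\le1$. Initially, $s_i,x_i\ge0$ and $s_i+x_i\le1$.

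We call such networks and initial states *admissible*.

**Lemma 1** ([1, Lemma 1]). *Under Assumption 1, $s_i(k),x_i(k)\ge0$, $s_i(k)+x_i(k)\le1$, and $s_i(k+1)\le s_i(k)$ for all $i$ and $k$.*

A *policy* is any deterministic rule that selects $u(k)$ from the model parameters and from the states and networks up to and including time $k$.

**Definition 1.** A *budget* assigns a number $b(s,B)\ge0$ to every connected symmetric nonnegative matrix $B$, of any size $m$, and every $s\in[0,1]^m$. It is continuous in $s$, invariant under relabeling, and satisfies $b(s,\lambda B)=\lambda b(s,B)$ for $\lambda>0$. A policy *obeys* $b$ if

$$\sum_{i\in U}u_i(k)\le b\big(s_U(k),B_U(k)\big)\tag{2}$$

for every $k$ and every connected component $U$ of $B(k)$.

Thus resources may be moved freely within a component, but not between components. A node without contacts heals at rate $\epsilon$. Two examples are

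$$b_0(s,B)=\sum_{i,j}s_i\beta_{ij},\qquad b_\psi(s,B)=\sum_{i,j}\beta_{ij}\psi(s_i,s_j),$$

where $\psi:[0,1]^2\to[0,\infty)$ is continuous and symmetric. By the symmetry of $B$, $b_0$ is the case in which $\psi$ is the arithmetic mean.

Every trajectory satisfies $h\epsilon\sum_k\|x(k)\|_1\le n$, so $x(k)\to0$ even if everyone becomes infected first. We therefore ask for constants that do not depend on $n$.

**Definition 2.** A budget $b$ is *sufficient* if, for every $\epsilon$ in Assumption 1, there are $\alpha>0$ and $\omega\in(0,1)$ with the following property. For every $n$, some policy obeying $b$ guarantees

$$\|x(k)\|_\infty\le\alpha\,\omega^k\|x(0)\|_1,\qquad k\ge0,\tag{3}$$

for all admissible network sequences and initial states.

This choice of norms makes (3) weaker than the corresponding bound in any single $p$-norm, and so strengthens our negative results. We study two questions:

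(i) Can a sufficient budget be smaller than $b_0$?

(ii) Does $\rho(\hat M(k))\le1-h\epsilon$ for all $k$ imply (3), at least when the network is static?

## III. Sufficient Budgets and the Spectral Test

This section records two elementary benchmarks. The first strategy below is that of [1, Theorem 2], and the second is its transpose.

**Proposition 1.** *The budget $b_0$ is sufficient. Each of the strategies*

$$u_i=s_i\sum_j\beta_{ij},\qquad u_i=\sum_j\beta_{ij}s_j\tag{4}$$

*spends exactly $b_0$. The first gives $\|x(k)\|_\infty\le(1-h\epsilon)^k\|x(0)\|_\infty$. The second gives $\|x(k)\|_1=(1-h\epsilon)^k\|x(0)\|_1$ and at most $(\bar\beta/\epsilon)\|x(0)\|_1$ new infections in total.*

*Proof.* The matrix $\hat M$ is nonnegative. Its row sums equal $1-h\epsilon$ under the first strategy, and its column sums do under the second. The new infections in one step total at most $h\bar\beta\|x(k)\|_1$. ∎

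**Remark 1.** In [1], the first bound is stated in the Euclidean norm. That form fails for a single edge with $s=(1,0)$ and $x=(0,1)$. The row-sum argument of [1] proves the form given here.

Degree-proportional rates are the familiar cheapest allocation on a symmetric network; see [3], [5]. Applying this principle to $S^{1/2}BS^{1/2}$ gives the next result.

**Proposition 2.** *If all $s_i>0$, the unique minimizer of $\sum_iu_i$ subject to $\rho(\hat M)\le1-h\epsilon$ is*

$$u_i=\sum_j\beta_{ij}\sqrt{s_is_j},\tag{5}$$

*and it gives $\rho(\hat M)=1-h\epsilon$.*

*Proof.* Put $A=S^{1/2}BS^{1/2}$. The matrix $\hat M$ is similar to the symmetric nonnegative matrix $(1-h\epsilon)I-h(\operatorname{diag}(u)-A)$. The constraint therefore says that $\operatorname{diag}(u)-A\succeq0$. Hence $\mathbf 1^\top u\ge\mathbf 1^\top A\mathbf 1$, and equality forces $u=A\mathbf 1$. For this $u$, the matrix $\operatorname{diag}(u)-A$ is a graph Laplacian, whose least eigenvalue is zero. ∎

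## IV. Lower Bound on the Healing Budget

We now show that, under the hypotheses below, a saving in one configuration defeats every policy. We describe the network sequence as the work of an adversary who observes the past. Against a given policy, this defines an ordinary sequence $B(k)$.

In the lemmas and the Appendix we take $h=1$. This loses no generality, since multiplying $B$, $u$, $\epsilon$, and $\bar\beta$ by $h$ preserves (2).

### A. Preliminaries

The first lemma shows that an edge can be used to average the *logarithms* of two infection levels, however the policy divides its resources.

**Lemma 2.** *Let $a\in(0,1]$ and $\theta\in(0,1/2]$. Put $\chi=a\theta^2/4$ and $\lambda=\min\{\bar\beta,\chi/22\}$, and assume $\epsilon\le\lambda^2$. There is an integer $K\ge1$, depending only on $a,\theta,\bar\beta$, with the following property.*

*Suppose $x_i\ge p$ and $x_j\ge q$, where $0<p\le q$. Let $i$ and $j$ form a component with matrix $\lambda E$, and suppose that during the contact*

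$$a(1-\theta/2)\le s_i\le a,\qquad s_j\le a,\qquad u_i+u_j\le\lambda(s_i+s_j+\chi).$$

*Then the adversary can end the contact after at most $K$ steps with $x_i,x_j\ge(1-\theta)\sqrt{pq}$.*

*Proof.* Start from $(y,z)=(p,q)$ and, using the actual susceptible proportions and healing rates, set

$$y^+=(1-\gamma_i)y+\lambda s_iz,\qquad z^+=(1-\gamma_j)z+\lambda s_jy.$$

The coefficients are nonnegative, so $x_i\ge y$ and $x_j\ge z$. End the contact as soon as $y\ge(1-\theta)\sqrt{pq}$. We claim that after $k$ steps

$$y\le z,\qquad yz\ge(1+\lambda\chi/2)^kpq.\tag{6}$$

Suppose that (6) holds and the contact continues. Then $\varrho=y/z=y^2/(yz)\le1-\theta$. With $\sigma=s_i+s_j$,

$$\frac{s_i}{\varrho}+s_j\varrho-\sigma=\frac{(1-\varrho)(s_i-\varrho s_j)}{\varrho}\ge\frac{a\theta^2}{2}=2\chi .$$

Also, $\gamma_i+\gamma_j\le\bar\gamma:=\lambda(\sigma+\chi)+2\lambda^2\le3\lambda$. Therefore

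$$\begin{aligned}\frac{y^+z^+}{yz}&=(1-\gamma_i+\lambda s_i/\varrho)(1-\gamma_j+\lambda s_j\varrho)\\&\ge(1-\bar\gamma)(1+\lambda\sigma+2\lambda\chi)\\&\ge1+\lambda\chi-11\lambda^2\;\ge\;1+\lambda\chi/2 .\end{aligned}$$

Moreover, $y^+\le(1-\theta+\lambda)z\le(1-3\lambda)z\le z^+$. This proves (6), and hence the conclusion at the stopping time.

Finally, $y^+\ge\lambda az/2$ and $z^+\le2z$. After $k\ge1$ steps we thus have $y^2\ge(\lambda a/4)(1+\lambda\chi/2)^kpq$. Any $K$ with $(1+\lambda\chi/2)^K\ge4/(\lambda a)$ suffices. ∎

The second lemma is the counter-current principle: repeated averaging can transfer almost all of a quantity from one group to another. The principle is known from heat exchange [13] and is studied in [14]. We prove the version that we need.

**Lemma 3.** *Let $N$ be a power of two. Suppose $N$ receivers each hold the number $v$, and $N$ donors hold numbers $d_1,\dots,d_N\in[v,v+D]$. A move replaces two numbers by their average. There is a sequence of at most $2N^2$ moves after which all receivers hold the same number, and this number is at least*

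$$\frac1N\sum_jd_j-D\sqrt{2/N}.$$

*In every move, one participant is a receiver whose number does not exceed its partner's.*

*Proof.* Assume $v=0$ and $d_1\le\dots\le d_N$. Let each receiver in turn meet donors $1,\dots,N$ in order. Write $d_j^t$ for the number of donor $j$ after meeting receiver $t$, with $d_j^0=d_j$ and $d_0^t=0$. Then

$$d_j^t=\tfrac12\big(d_{j-1}^t+d_j^{t-1}\big).$$

Induction on $t$ and then on $j$ gives $d_{j-1}^t\le d_j^t\le d_j^{t-1}$, which is the required ordering.

Let $X_t$ be the number of tails before the $t$-th head in tosses of a fair coin. The probabilities $\Pr(X_t<j)$ satisfy the same recursion, so $d_j^t\le D\Pr(X_t<j)$. Since $X_N$ has mean $N$ and variance $2N$,

$$\sum_{j=1}^Nd_j^N\le D\,\mathbb E\max\{N-X_N,0\}\le D\sqrt{2N}.$$

Moves preserve the total, so the receivers hold the remainder. Index the receivers by the vertices of a hypercube and average along each coordinate in turn. This equalizes their numbers in $(N/2)\log_2N$ further moves. ∎

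### B. Minimality of the Budget

**Theorem 1.** *Let $b$ be a budget and let $0<c\le a\le1$. Assume that*

1. *$b(s,O)\le s$ for all $s\in[0,1]$;*
2. *$b((a,a),E)\le2a$ and $b((a,c),E)\le a+c$;*
3. *$b(s^*,B^*)<b_0(s^*,B^*)$ for some connected $B^*$ on $m$ nodes and some $s^*\in[c,a]^m$.*

*Then there is $\bar x>0$ such that, for all $\xi,\eta\in(0,1)$, there are $\epsilon_0>0$ and $n_0$ with the following property. Let $\epsilon\le\epsilon_0$ and $n>n_0$. Take an admissible initial state with $x_1(0)\ge\xi$ and $(s_i(0),x_i(0))=(a,0)$ for $i\ge2$. For every policy obeying $b$, there is an admissible network sequence for which*

$$\lim_{k\to\infty}s_i(k)\le\eta\quad\text{for every }i\in[n],\tag{7}$$

$$\|x(k)\|_\infty\ge\bar x\quad\text{for some }k\ge\lfloor(n-1)/n_0\rfloor .\tag{8}$$

*In particular, $b$ is not sufficient.*

*Proof.* See Appendix A. ∎

**Remark 2.** The proof runs a cycle. Self-loops lower the susceptibility of a group of nodes to $s^*$ while nearly preserving their infection levels. One step on copies of $B^*$ converts the saving into an increase of the mean of $\log x_i$. Lemmas 2 and 3 then pass the increased level to an equal number of unexposed nodes. The losses in the cycle can be made smaller than any fixed gain.

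**Corollary 1.** *Let $\psi$ be continuous, symmetric, and nonnegative, with $\psi(s,s)\le s$. Then $b_\psi$ is sufficient if and only if*

$$\psi(a,c)\ge\frac{a+c}{2}\qquad\text{for all }a,c\in[0,1].$$

*Proof.* The inequality gives $b_\psi\ge b_0$, so Proposition 1 applies. If it fails, then by continuity and symmetry it fails at some $a\ge c>0$. Apply Theorem 1 with $B^*=E$ and $s^*=(a,c)$. ∎

**Corollary 2.** *Suppose $b(\cdot,O)\le b_0(\cdot,O)$ and $b(\cdot,E)\le b_0(\cdot,E)$. Then $b$ is sufficient if and only if $b\ge b_0$ in every configuration. In particular, $b_0$ is the only sufficient budget with $b\le b_0$.*

*Proof.* One direction is Proposition 1. If $b(s^*,B^*)<b_0(s^*,B^*)$, continuity lets us assume that $s^*$ is positive. Apply Theorem 1 with $a=1$ and $c=\min_is_i^*$. ∎

For example, every power mean $\psi(a,c)=((a^p+c^p)/2)^{1/p}$ with $p>0$ can pay for the spectral strategy (5). Only those with $p\ge1$ are sufficient.

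**Remark 3.** Theorem 1 allows the policy to know the true states. Hence no improvement of the estimator in [1] permits a budget below $b_0$. Some restriction to small $\epsilon$ is necessary, since no control is needed when $\epsilon>\bar\beta$.

**Remark 4.** The networks in the proof are disconnected, whereas [1, Theorem 2] assumes irreducibility. This makes no difference for a policy that obeys $b$ and is a continuous function of $(s(k),x(k),B(k))$. Replace $B(k)$ by $(1-\tau)B(k)+\tau\bar\beta\mathbf 1\mathbf 1^\top/n$. For small $\tau>0$, continuity over a finite horizon preserves (7) and (8), with $2\eta$ and $\bar x/2$ in place of $\eta$ and $\bar x$.

The hypotheses of the corollaries cannot be dropped, because extra spending in some configurations can pay for savings in others.

**Example 1.** Let

$$u_j=\frac1{2-s_j}\sum_i\beta_{ij}s_i\Big(\frac{13}4-2s_i\Big),\qquad V=\sum_i(2-s_i)x_i .$$

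These controls satisfy Assumption 1. Put $\Delta_i=s_i-s_i^+\le1/4$. Since $x_i^+\le1-s_i^+\le5/4-s_i$,

$$(2-s_i^+)x_i^+\le(2-s_i)(1-h\gamma_i)x_i+\Delta_i\big(13/4-2s_i\big).$$

Summing gives $V^+\le(1-h\epsilon)V$, so the cost of this strategy is a sufficient budget. It has the form $b_\psi$, with $\psi(1,0)=5/16<1/2$ and $\psi(1,1)=5/4>1$.

Corollaries 1 and 2 answer question (i) for the budgets that they cover.

## V. The Spectral Strategy on a Static Network

Theorem 1 uses networks that change in response to the policy. For the spectral strategy (5), no change is needed. A *comb* consists of a path, called the spine, with one additional node, called a tooth, attached to each spine node. Every tooth has a self-loop.

**Theorem 2.** *Consider (1) under the strategy (5).*

1. *On every admissible network sequence, if all $s_i(0)>0$ and $Y_0:=\sum_ix_i(0)/\sqrt{s_i(0)}\le h\epsilon/4$, then $\|x(k)\|_1\le(1-h\epsilon/2)^kY_0$.*

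2. *For every integer $d\ge8$ there is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and $J\ge1$, some admissible static comb on $2J$ nodes has the following property. Start the first spine node at $(s,x)=(1-\xi,\xi)$, where*
$$(h\epsilon)^{1-1/d}\le\xi\le1/2,$$
*and start all other nodes at $(1,0)$. Then $\rho(\hat M(k))=1-h\epsilon$ for all $k$, but every tooth eventually has $s_i\le(h\epsilon)^2$, and*
$$\|x(k)\|_\infty\ge(h\epsilon)^{1-3/d}\quad\text{for some }k\ge J-1 .$$

*Proof.* See Appendix B. ∎

**Remark 5.** The two parts show that the seed size that (5) is guaranteed to contain is $(h\epsilon)^{1+o(1)}$ as $\epsilon\to0$, both on static and on time-varying networks. For any fixed $\omega<1$, the constant $\alpha$ in (3) grows exponentially with the size of the comb. Thus, in the SIR model, the possible deterioration of per-step spectral guarantees noted in [8] does occur as the network grows.

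**Remark 6.** The stability condition of [1, Theorem 1] bounds the spectral radius of $M=I-h\Gamma+hB$. Since $M$ is symmetric and $0\le\hat M\le M$ entrywise, that condition yields size-independent constants. Theorem 2 shows that $M$ cannot be replaced by $\hat M$ in such a statement, even for a static irreducible $B$.

This answers question (ii) in the negative.

## VI. Conclusion

We showed that the healing budget of [1] is minimal for size-independent exponential eradication on symmetric time-varying networks, when budgets apply to each component and the baseline healing rate may be small. A saving in one configuration is possible only at the price of extra spending on a single population or a single edge. We also showed that the cheaper allocation suggested by the eigenvalue test can sustain an epidemic along an arbitrarily long static network.

Several questions remain open. The threshold $\epsilon_0$ in our proof of Theorem 1 is very small, and we have not determined the largest possible saving at a given $\epsilon$. Our lower bound does not cover budgets pooled across disconnected components. On static networks, we have treated only the strategy (5).

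## Appendix

### A. Proof of Theorem 1

Take $h=1$. Let $C\ge2$ be an upper bound for $b(\cdot,E)$ on $[0,1]^2$. Reducing $\bar\beta$ only restricts the adversary, so assume $C\bar\beta\le1/4$. Scale $B^*$ so that its entries sum to one. By continuity, there are $\delta\in(0,1]$ and $r_1>0$ such that

$$b(s,B^*)\le b_0(s,B^*)-\delta\qquad\text{if }\|s-s^*\|_\infty\le r_1 .\tag{9}$$

The adversary uses four kinds of components: isolated nodes, self-loops, single edges, and multiples $\nu B^*$ at states covered by (9). All have row sums at most $\bar\beta$. By (2), $\gamma_i\le1/2$ on each of them. By hypothesis 1, a node that is isolated or has only a self-loop satisfies

$$x_i^+\ge(1-\epsilon)x_i .\tag{10}$$

Call a node *fresh* if it has had no contacts and has state $(a,0)$. Fresh nodes stay isolated until they are recruited.

**Lemma 4.** *There is $\bar x>0$ such that, for every $\xi\in(0,1)$, there are $n_0$ and $\zeta,\epsilon_1>0$ with the following property. Let $\epsilon\le\epsilon_1$. Given a source node with $x\ge\xi$, the adversary can, in finitely many steps, recruit at most $n_0$ fresh nodes and bring one of them to $x\ge\bar x$. Throughout this stage, the source and all nodes already recruited have $x\ge\zeta$.*

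*Proof.* **Constants.** Put

$$\nu=\min\Big\{\bar\beta,\frac\delta{22}\Big\},\quad g=\frac{\nu\delta}{4m},\quad \mu=\min\Big\{\bar\beta,\frac g{32C}\Big\},\quad D=2+\log\frac1{a\mu}.$$

Choose a power of two $N\ge m$ with $D\sqrt{2/N}\le g/8$. Put $\theta=g/(32N^2)$, and take $\chi,\lambda,K$ from Lemma 2.

By hypothesis 2 and continuity, choose $0<r\le\min\{r_1,a\theta/2\}$ such that

$$b((s_i,s_j),E)\le s_i+s_j+\chi\tag{11}$$

whenever $s_i$ is within $r$ of $a$ and $s_j$ is within $r$ of $a$ or $c$. Set

$$H=4N^2K+3,\qquad \bar x=\min\{\bar\beta,\;r/(H+1)\}.$$

None of these constants depends on $\xi$. Now put

$$L_0=\log(a\bar x\xi2^{-N}),\qquad T_1=\lceil e^{1-L_0}\bar\beta^{-1}\log(1/c)\rceil,$$

and choose $\epsilon_1>0$ such that

$$\epsilon_1\le\min\{\lambda^2,\;\mu,\;\nu^2/(2m),\;\theta/K\},\qquad(1-\epsilon_1)^{T_1}\ge e^{-g/16}.$$

The stage ends as soon as a recruited node has $x\ge\bar x$. We may therefore assume below that all recruited nodes have $x<\bar x$. Nodes of the stage that are not mentioned in a step are isolated during that step.

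**Initialization.** The source meets $N$ fresh nodes in turn, each for one step through an edge of weight $\bar x$. Since $\gamma_i\le1/2$, these nodes then have $\log x_i\ge L_0$. They form the first cohort.

**Depletion.** To *deplete* a node to a target in $[c,a]$, give it a self-loop of weight $\bar\beta$ until $s_i$ is at most the target. If $\log x_i\ge L_0-1$ during this process, then $s_i^+\le s_i\exp(-\bar\beta e^{L_0-1})$, so at most $T_1$ steps are needed. By (10), $T_1$ steps lower $\log x_i$ by at most $g/16$, whether the node is being depleted or is waiting.

The *nominal level* of a recruited node is $a$ at first, and afterwards is its latest target. Nominal levels will never increase. Each step lowers $s_i$ by at most $\bar x$, so a depletion either takes no steps or overshoots its target by at most $\bar x$. Outside depletions, a node will have contacts in at most $H$ steps: one at recruitment, one in Step 2 below, one as a donor in Step 4, and at most $2N^2K$ in each of two executions of Step 5. Consequently, outside depletions, $s_i$ is at most its nominal level and within $r$ of it.

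**One round.** Suppose the cohort has nominal level $a$ and satisfies $\log x_i\ge L$, where $L\ge L_0$. We produce a new cohort with $L+g/2$ in place of $L$.

*Step 1.* Divide the cohort into $\lfloor N/m\rfloor$ groups of size $m$ and fewer than $m$ remaining nodes. Deplete the $l$-th node of every group to $s_l^*$. Every cohort node now has $\log x_i\ge L-g/16$.

*Step 2.* Apply $\nu B^*$ to every group for one step. Put $z_i=\nu s_i(B^*\mathbf 1)_i-\gamma_i$ for nodes in the groups, and $z_i=-\epsilon$ for the remaining nodes. By (1b),

$$\log x_i^+\ge L-g/16+\log(1+z_i).$$

Within each group, (2) and (9) give

$$\sum_iz_i\ge\nu\delta-m\epsilon,\qquad\sum_i|z_i|\le2\nu+m\epsilon\le3\nu .$$

Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, each group contributes at least $\nu\delta-10\nu^2$ to $\sum_i\log(1+z_i)$. The remaining nodes contribute at least $-\nu^2$ together. Hence

$$\sum_i\log(1+z_i)\ge\Big\lfloor\frac Nm\Big\rfloor\frac{\nu\delta}2\ge Ng,\qquad|\log(1+z_i)|\le\frac12 .\tag{12}$$

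*Step 3.* Deplete every cohort node to $c$. This lowers the bounds on $\log x_i$ by another $g/16$. They remain at least $L-1$, as the bound on the depletion time requires.

*Step 4.* Join each cohort node, now called a donor, to its own fresh node, called a receiver, for one step with weight $\mu$. A donor retains at least the fraction $1-C\mu-\epsilon\ge e^{-g/8}$ of its infection level. The donors therefore satisfy

$$\log x_i\ge d_i:=L-g/4+\log(1+z_i).$$

The receivers satisfy $\log x_i\ge v:=L-1+\log(a\mu)$. By (12), every $d_i$ lies in $[v,v+D]$, and their mean is at least $L+3g/4$.

*Step 5.* Carry out the moves of Lemma 3 on these numbers, implementing each move by Lemma 2. A receiver plays the role of node $i$ in Lemma 2. The nominal levels are $a$ for receivers and $c$ for donors, so (2) and (11) supply the hypotheses of that lemma.

After $t$ moves, $\log x$ at each of the $2N$ nodes is at least its current number minus $2\theta t$. For the two participants in a move, this follows from Lemma 2 and $\log(1-\theta)\ge-2\theta$. For the other nodes, it follows from (10) and $(1-\epsilon)^K\ge1-\theta$. At the end, every receiver satisfies

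$$\log x_i\ge L+\frac{3g}4-D\sqrt{2/N}-4\theta N^2\ge L+\frac g2 .$$

The receivers form the new cohort. The donors remain isolated for the rest of the stage.

**Termination.** After $R=\lceil-2L_0/g\rceil$ rounds, the cohort would have $x_i\ge1>\bar x$. The stage therefore ends having recruited at most $n_0=(R+1)N$ nodes, within

$$T=N+R(2T_1+2+2N^2K)$$

steps. Each step preserves at least half of every infection level. Each fresh node is recruited by an earlier participant through an edge of weight at least $\min\{\bar x,\mu\}$. We may thus take $\zeta=\xi\,(a\min\{\bar x,\mu\}/2)^T$. ∎

To prove the theorem, apply Lemma 4 with $\min\{\xi,\bar x\}$ in place of $\xi$, and run stages in succession, starting from node 1. At the end of a stage, a recruited node with $x\ge\bar x$ becomes the next source. Every other participant receives a permanent self-loop of weight $\bar\beta$. These nodes form separate components, so they do not affect the estimates for later stages.

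Eventually a recruitment step requires more fresh nodes than remain. In that step, recruit those that remain, and then give every node a permanent self-loop.

Every node has $x_i\ge\zeta$ when its permanent self-loop begins. By (10), its infection levels from then on sum to at least $\zeta/\epsilon$. Hence

$$\lim_{k\to\infty}s_i(k)\le e^{-\bar\beta\zeta/\epsilon},$$

which gives (7) for small $\epsilon_0\le\epsilon_1$, independently of $n$.

At least $\lfloor(n-1)/n_0\rfloor$ stages are completed. Each takes at least one step and ends with $\|x\|_\infty\ge\bar x$, which gives (8). For fixed $\epsilon\le\epsilon_0$ and $n\to\infty$, (8) contradicts (3) for every $\alpha$ and $\omega<1$. ∎

### B. Proof of Theorem 2

Take $h=1$. Positive susceptible proportions remain positive, since $s_i^+\ge3s_i/4$.

**Lemma 5.** *Under (5), let $U$ be a set of nodes with positive susceptible proportions, and put*

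$$Y=\sum_{i\in U}\frac{x_i}{\sqrt{s_i}},\qquad f=\sum_{i\in U,\;l\notin U}\beta_{il}x_l .$$

*Then $s_i^+\ge(1-Y-f)s_i$ for $i\in U$. If $Y,f\le\epsilon/4$, then $Y^+\le(1-\epsilon/2)Y+2f$.*

*Proof.* The first claim follows from $\sum_l\beta_{il}x_l\le Y+f$. Put $y_i=x_i/\sqrt{s_i}$. For $i\in U$,

$$\frac{x_i^+}{\sqrt{s_i}}=(1-\gamma_i)y_i+\sum_{l\in U}\beta_{il}\sqrt{s_is_l}\,y_l+\sqrt{s_i}\sum_{l\notin U}\beta_{il}x_l .$$

By (5) and symmetry, the sum over $i\in U$ is at most $(1-\epsilon)Y+f$. Since $s_i^+\ge(1-\epsilon/2)s_i$,

$$Y^+\le\frac{(1-\epsilon)Y+f}{1-\epsilon/2}\le(1-\epsilon/2)Y+2f .\qquad∎$$

Part 1 follows by induction with $U=[n]$, since $\|x\|_1\le Y$.

**The network for part 2.** Put

$$t=\epsilon^{1/d},\quad\kappa=\epsilon t,\quad G=\epsilon/t,\quad\ell=\epsilon/t^3,\quad w=\bar\beta/(2d+1).$$

Then $\kappa\ell=G^2$ and $\epsilon\le t^8$. Spine edges have weight $\kappa$, the edge to each tooth has weight $w$, and each self-loop has weight $2dw$. The network is admissible for small $\epsilon$, and Proposition 2 gives $\rho(\hat M(k))=1-\epsilon$. Below, asymptotic notation refers to $\epsilon\to0$. All constants depend only on $d$ and $\bar\beta$.

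Let $(\sigma_j,P_j)$ be the susceptible and infected proportions of tooth $j$, and let $(\tau_j,Q_j)$ be those of spine node $j$. Set $Q_0=Q_{J+1}=0$ and $g_j=w\sqrt{\sigma_j\tau_j}$. The spine node heals at rate at most $2\epsilon+g_j$, and

$$\begin{aligned}P_j^+&=(1-\epsilon-g_j)P_j+w\sigma_jQ_j,\\Q_j^+&\ge(1-2\epsilon-g_j)Q_j+w\tau_jP_j+\kappa\tau_jQ_{j-1},\\\sigma_j^+&=\sigma_j(1-2dwP_j-wQ_j),\\\tau_j^+&=\tau_j(1-wP_j-\kappa Q_{j-1}-\kappa Q_{j+1}).\end{aligned}\tag{13}$$

The Cauchy–Schwarz inequality applied to the first two lines gives

$$\sqrt{P_j^+Q_j^+}\ge(1-2\epsilon)\sqrt{P_jQ_j}.\tag{14}$$

Call pair $j$ *ignited* at a time when

$$\sigma_j,\tau_j\ge1/2,\qquad P_j+Q_j\ge G/10 .$$

Pair 1 is ignited initially. We show that an ignited pair reaches $\sigma_j\le\epsilon^2$ and $Q_j\ge\ell$, and that the next pair, if there is one, becomes ignited.

Suppose pair $j$ is ignited at time $k_0$, and omit the index $j$. By (13), both $P$ and $Q$ are at least $wG/20$ one step later. By (14), there is a constant $c_1>0$ such that

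$$\sqrt{PQ}\ge c_1G\qquad\text{for }k_0<k\le k_0+1/\epsilon .\tag{15}$$

**Step 1: The tooth is depleted.** Let $k_1$ be the first time with $\sigma\le\epsilon^2$. While (15) holds, $\sigma^+\le(1-2wc_1G)\sigma$. Hence

$$k_1-k_0=O\big(G^{-1}\log(1/t)\big)=o(1/\epsilon),\qquad\sigma(k_1)\ge3\epsilon^2/4 .$$

Bernoulli's inequality and (13) give

$$\sigma^+/\sigma\le(1-wP)^{2d},\qquad\tau^+/\tau\ge(1-4\kappa)(1-wP).$$

It follows that, for small $\epsilon$,

$$\tau(k_1)\ge\tfrac12(1-4\kappa)^{k_1-k_0}\sigma(k_1)^{1/(2d)}\ge t/3 .$$

The tooth is initially fully susceptible, so (13) also gives

$$w\sum_{k=0}^{k_1-1}Q(k)\le\log\frac1{\sigma(k_1)}=O(\log(1/t)).\tag{16}$$

**Step 2: Infection accumulates at the spine node.** From time $k_1$ on, $g\le\epsilon$, so the spine node heals at rate at most $3\epsilon$. Let $k_2\ge k_1$ be the first time with $Q\ge\ell$, and consider times $k_1\le k<\min\{k_2,k_0+1/\epsilon\}$.

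The sum $\tau+Q$ decreases only through healing, by at most $3\epsilon\ell$ per step. Thus $\tau\ge t/3-4\ell\ge t/4$ at these times. By (13) and (15),

$$\begin{aligned}(Q^+)^2&\ge(1-3\epsilon)^2Q^2+2(1-3\epsilon)w\tau PQ\\&\ge Q^2-6\epsilon\ell^2+wc_1^2tG^2/4 .\end{aligned}$$

Since $\epsilon\ell^2\le t^4G^2$, the square of $Q$ increases by at least a positive constant times $tG^2$ per step. Therefore

$$k_2-k_1=O\big(\ell^2/(tG^2)\big)=O(t^{-5})=o(1/\epsilon),$$

so $k_2$ falls within the interval of (15). Also, $\ell(k_2-k_1)=O(\epsilon t^{-8})=O(1)$. Together with (16), this gives

$$W:=\kappa\sum_{k=0}^{k_2-1}Q_j(k)=O\big(\epsilon t\log(1/t)\big)\le\epsilon/32 .\tag{17}$$

**Step 3: Later pairs are still mostly susceptible.** Suppose $j<J$, and apply Lemma 5 to the set $U$ of all nodes in pairs $j+1,\dots,J$. Here $Y(0)=0$ and $f=\kappa Q_j\le\epsilon/4$. By induction and (17), $Y(k)\le2W\le\epsilon/4$ for $k\le k_2$. Summing the inequality of Lemma 5 then gives

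$$\sum_{k<k_2}Y(k)\le4W/\epsilon\le1/8 .$$

Every node in $U$ has therefore lost at most $1/8+W<1/4$ of its susceptible proportion by time $k_2$.

**Step 4: The next pair ignites.** Put $T=\lceil1/G\rceil=o(1/\epsilon)$. On $[k_2,k_2+T]$ we have $Q_j\ge(1-3\epsilon)^T\ell=(1-o(1))\ell$. Suppose that pair $j+1$ is not ignited at any time in this interval.

As long as $P_{j+1}+Q_{j+1}<G/10$, each of its susceptible proportions loses at most $T(G/10+2\kappa)<1/4$ in total. By Step 3 and induction on time, both proportions stay at least $1/2$, and $P_{j+1}+Q_{j+1}<G/10$ on the whole interval. Put

$$Z=\frac{P_{j+1}}{\sqrt{\sigma_{j+1}}}+\frac{Q_{j+1}}{\sqrt{\tau_{j+1}}}.$$

Since susceptible proportions do not increase, (13) gives $Z^+\ge(1-2\epsilon)Z+\kappa Q_j/\sqrt2$. At time $k_2+T$,

$$P_{j+1}+Q_{j+1}\ge\frac Z{\sqrt2}\ge(1-o(1))\frac{T\kappa\ell}2\ge(1-o(1))\frac G2 ,$$

which is a contradiction.

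All estimates are uniform in $j$ and $J$. By induction, every tooth reaches $\sigma_j\le\epsilon^2$ and every spine node reaches $Q_j\ge\ell=\epsilon^{1-3/d}$. Infection crosses at most one edge per step, so the last spine node does so at a time $k\ge J-1$. ∎
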